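# STOCHASTIC DECOMPOSITION: RATES AND LIMIT LAWS FOR ALMOST EVERY COST VECTOR

Claude

*Autonomous unpublished manuscript*

Higle and Sen showed that some subsequence of the incumbents of their stochastic decomposition algorithm accumulates only at optimal solutions. Under their assumptions, and for Lebesgue almost every first stage cost vector, we show that the entire incumbent sequence converges with probability one at the rate $k^{-1/2}(\log k)^{1/2+\delta}$, for every $\delta>0$ and in every fixed dimension. For these cost vectors the algorithm's objective estimate is asymptotically normal. We then ask whether the incumbent agrees with the sample average solution up to $o_p(k^{-1/2})$. Under smoothness and nondegeneracy conditions, and with basic solutions of the master problem, it does so if and only if the smallest possible recourse cost at the optimum is zero. With a different cut update, which needs no further subproblems, agreement and asymptotic normality of the incumbents hold for almost every cost vector without these additional conditions.

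**1. Introduction.** We consider the two-stage linear program with recourse

$$\text{Min}\ \ f(x)=cx+E[h(x,\tilde\omega)]\quad\text{s.t.}\ \ x\in X,\tag{P}$$

in which $X\subset\mathbb R^n$ is a polytope and

$$h(x,\omega)=\text{Min}\{gy\mid Wy=\omega-Tx,\ y\ge0\}.$$

The stochastic decomposition (SD) algorithm of Higle and Sen [1991] draws one observation per iteration and solves two subproblems. Its cuts are built from the dual vertices found so far, and old cuts are shrunk toward zero as the sample grows. A descent test selects an incumbent $\bar x^k$. The main result of that paper (its Theorem 7, supplemented by Theorems 9 and 10) is that, with probability one, a subsequence of incumbents accumulates only at optimal solutions and an averaged objective estimate converges. No rate is given. Our question is whether $\bar x^k$ is as accurate as the solution $\hat x^k$ of the sample average approximation (SAA) built from the same $k$ observations.

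Earlier work on this question falls into two classes. The first concerns decomposition methods. Higle and Sen [1994] added a proximal term to SD, and Sen and Liu [2016] proved convergence of the whole incumbent sequence of that regularized method. The closest result on rates is due to Liu and Sen [2020]. They obtain a sublinear rate for proximal SD on problems with a quadratic first stage objective, under assumptions that make the proximal map a contraction. Complexity bounds for other sampled decomposition and bundle methods are given by Pasupathy and Song [2020], Liang, Guigues and Monteiro [2022], and Birge, Lu and Zhou [2023]. For an unregularized master problem, the standard packing argument (see Lan [2022]) yields an exponent that deteriorates with $n$.

The second class concerns limiting distributions. Those of $\hat x^k$ are described by King and Rockafellar [1993] and Shapiro [1993]. Under second order conditions they are matched by suitable stochastic approximation schemes (Duchi and Ruan [2021], Davis, Drusvyatskiy and Jiang [2024]) and by full-batch subgradient methods (Chen, Fu, Tu and Zhang [2026]). We know of no such result for the incumbents of SD.

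We retain the assumptions of Higle and Sen [1991] and exclude a Lebesgue null set of cost vectors $c$. The optimal solution $x^*$ is then unique, and we prove the following.

(a) For the original algorithm, $|\bar x^k-x^*|^2=O((\log k)^{1+\delta}/k)$, and the total excess cost of the first $k$ incumbents is $O((\log k)^{2+\delta})$, with probability one (Theorem 9). No smoothness or growth condition is assumed, and the power of $k$ in the first bound is best possible.

(b) Suppose in addition that the expected recourse function has a Lipschitz gradient. Then $\sqrt k(\bar x^k-x^*)$ is bounded in probability (Theorem 14). With basic master solutions and the nondegeneracy conditions of Theorem 15, $\sqrt k(\bar x^k-\hat x^k)\to0$ in probability if and only if $\min_\omega h(x^*,\omega)=0$.

(c) If old cuts are updated with the dual solution already computed at the incumbent, then $\sqrt k(\bar x^k-\hat x^k)\to0$ in probability and $\bar x^k$ is asymptotically normal, without the extra conditions of (b) (Theorem 13).

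These statements are asymptotic in $k$. Their constants depend on the problem, including $c$, and may be exponentially large in $n$.

In §2 we state the algorithm and study its candidate solutions. The incumbents are treated in §3, and a stopping rule is justified in §4. The appendix contains the underlying geometric estimate.

**2. The candidate solutions.** A cut that is $m$ iterations old has lost accuracy of order $m/k$. Thus, at accuracy $\varepsilon$, SD behaves like a deterministic cutting plane method for about $\varepsilon k$ consecutive iterations. We shall see that, on average over $c$, only a bounded number of these iterations can exhibit an error of order $\varepsilon$. Errors much larger than $1/k$ are therefore rare.

2.1. *Notation and assumptions.* Let $\Omega$ be the support of $\tilde\omega$. The following are in force throughout.

A1. The set $\{\pi\mid\pi W\le g\}$ is nonempty and compact.

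A2. $X$ is a nonempty polytope and $\Omega$ is compact.

A3. $h\ge0$ on $X\times\Omega$.

Let $V$ be the vertex set of the polytope in A1, and let $\pi(x,\omega)$ denote a maximizer of $\pi(\omega-Tx)$ over $V$. The observations $\omega^1,\omega^2,\dots$ are independent copies of $\tilde\omega$. For nonempty $S\subseteq V$ and $x\in\mathbb R^n$, define

$$h^S(x,\omega)=\max_{\pi\in S}\pi(\omega-Tx),\qquad H^S(x)=E[h^S(x,\tilde\omega)],\qquad H_k^S(x)=\frac1k\sum_{t=1}^kh^S(x,\omega^t),$$

$$f^S(x)=cx+H^S(x),\qquad F_k^S(x)=cx+H_k^S(x).$$

The superscript is dropped when $S=V$. We also write:

- $f^*=\min_Xf$, and $\hat x^k$ for a measurable minimizer of $F_k$ on $X$;
- $\phi_G(c)=\min_{x\in X}\{cx+G(x)\}$ for a convex function $G$;
- $\eta_k$ for the largest, over $S$, of the Lipschitz constants of $H_k^S-H^S$ on $\mathbb R^n$;
- $L,M>0$ for upper bounds on $|\pi T|$ and $|\pi(\omega-Tx)|$ over $\pi\in V$, $\omega\in\Omega$, $x\in X$.

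It suffices to consider $|c|\le R$ for a fixed integer $R\ge L$. Put $L_1=R+L$ and $M_1=2M+L_1\operatorname{diam}X$. Norms are Euclidean, $C$ denotes a constant that may change between occurrences, and wp1 means with probability one.

2.2. *The method.* The approximation at iteration $k$ is $f_k(x)=cx+\max_{1\le i\le k}\ell_i^k(x)$. To *compute a cut at $y$* in iteration $k$ is to choose $\pi_t\in\operatorname{argmax}\{\pi(\omega^t-Ty)\mid\pi\in V_k\}$ for $t\le k$ and form the affine function $k^{-1}\sum_{t\le k}\pi_t(\omega^t-Tx)$.

**Step 0.** Choose $r\in(0,1)$ and $x^1\in X$. Set $\bar x^0=x^1$, $V_0=\emptyset$, $k=0$.

**Step 1.** Increase $k$ by one and draw $\omega^k$.

**Step 2.** Set $V_k=V_{k-1}\cup\{\pi(x^k,\omega^k),\pi(\bar x^{k-1},\omega^k)\}$.

**Step 3.** a. Compute $\ell_k^k$ at $x^k$.

b. Compute $\ell^k_{i_{k-1}}$ at $\bar x^{k-1}$.

c. For the other indices $i<k$, set $k\ell_i^k=(k-1)\ell_i^{k-1}+u_k$.

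**Step 4.** Let $\theta^k=f_{k-1}(x^k)-f_{k-1}(\bar x^{k-1})$. If $f_k(x^k)-f_k(\bar x^{k-1})<r\theta^k$, set $\bar x^k=x^k$ and $i_k=k$. Otherwise set $\bar x^k=\bar x^{k-1}$ and $i_k=i_{k-1}$.

**Step 5.** Choose $x^{k+1}\in\operatorname{argmin}_Xf_k$ and return to Step 1.

When $k=1$, Steps 3b, 3c and 4 are replaced by $\bar x^1=x^1$, $i_1=1$. We consider two choices of $u_k$:

- the *zero update* $u_k=0$, which gives the algorithm of Higle and Sen [1991];
- the *incumbent update* $u_k(x)=\pi(\bar x^{k-1},\omega^k)(\omega^k-Tx)$.

Higle and Sen already observe that updates respecting dual feasibility are admissible, so the second rule is not itself claimed as new. Results apply to both updates unless one is specified.

Ties may be broken by any measurable rule for which future observations remain independent of the history. Our exceptional sets of cost vectors do not depend on this rule. Note that cut $i$ is only ever computed at $x^i$, that $\theta^k\le0$, and that

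$$f_k\le F_k\ \text{ on }X,\qquad f_k(\bar x^k)\ge F_k^{V_k}(\bar x^k).\tag{1}$$

2.3. *Limiting behavior.* For $j\ge2$, let $p_j$ be the conditional probability that $V_j\ne V_{j-1}$, given the history through iteration $j-1$. Then $E\sum_jp_j\le|V|$. In particular $\sum_jp_j<\infty$ wp1, so only $o(k)$ indices $j>k$ have $p_j\ge1/k$.

**Lemma 1.** (a) *Each moment of $\sqrt k\,\eta_k$ is bounded in $k$, $E\max_{j\le k}(j\eta_j)^2\le Ck$, and $k\eta_k^2=O(\log k)$ wp1.*

(b) *The number of $t\le j$ with $h^{V_j}(x^j,\omega^t)<h(x^j,\omega^t)$ is at most $2jp_j+\zeta_j$, where $\zeta_j=O(\log j)$ wp1.*

**Proof.** Let $\mathcal B$ consist of the Boolean combinations of halfspaces $\{\omega\mid(\pi-\pi')\omega>a_{\pi\pi'}\}$, with one arbitrary threshold for each ordered pair in $V$. This is a Vapnik–Chervonenkis class. With $P_k$ the empirical measure, two standard bounds for such a class are

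$$P\Big\{\sqrt k\sup_{B\in\mathcal B}|P_k(B)-P(B)|>t\Big\}\le Ce^{-t^2}\qquad(t>0),$$

$$P\Big\{k\sup_{B\in\mathcal B}[P_k(B)-2P(B)]>C\log(2k/\alpha)\Big\}\le\alpha\qquad(0<\alpha<1).$$

See van der Vaart and Wellner [1996, Theorem 2.14.9] and Boucheron, Bousquet and Lugosi [2005, Theorem 5.1].

Order $S$. The set of $\omega$ for which a given $\pi$ is the first maximizer in $h^S(x,\omega)$ belongs to $\mathcal B$, and on this set $-\pi T$ is a subgradient at $x$. Integrating these subgradients along segments gives $\eta_k\le|V|L\sup_{\mathcal B}|P_k-P|$. This yields the moment bounds and, by the Borel–Cantelli lemma, the almost sure bound. Since $j\eta_j$ is a supremum of absolute values of martingales, Doob's inequality gives the maximal bound.

The set $\{\omega\mid h^{V_{j-1}}(x^j,\omega)<h(x^j,\omega)\}$ belongs to $\mathcal B$. Its probability is at most $p_j$, because an observation in it produces a new vertex. The second bound, with $\alpha=j^{-2}$, proves (b). ■

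Let $\mathcal G$ be the finite family of functions $H^S$ and $\max\{H^S,0\}$. The next lemma is a standard use of Alexandrov's theorem.

**Lemma 2.** *For almost every $c$ there are $x^*\in X$, $\mu>0$ and a symmetric positive semidefinite matrix $A$ with the following properties. For every $G\in\mathcal G$ with $\phi_G(c)=f^*$, as $q\to0$,*

$$\phi_G(c+q)=f^*+qx^*-\tfrac12qAq+o(|q|^2),\tag{2}$$

*and the minimizers of $(c+q)x+G(x)$ on $X$ equal $x^*-Aq+o(|q|)$. Moreover,*

$$cx+G(x)\ge f^*+\mu|x-x^*|^2\qquad\forall x\in X.\tag{3}$$

**Proof.** Each $\phi_G$ is concave and Lipschitz, and the minimizers are its supergradients. By Alexandrov's theorem (Villani [2009, Theorem 14.25]), at almost every point it has a second order expansion, and its supergradients have the corresponding first order expansion. At a density point of $\{\phi_G=\phi_H\}$ where both expansions exist, they coincide. This proves the first two assertions.

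By (2) and Lipschitz continuity, $\phi_G(c+q)\ge f^*+qx^*-K|q|^2$ for all $q$ and some $K>0$. Taking $q=-(x-x^*)/(2K)$ gives (3) with $\mu=1/(4K)$. ■

We call such a cost vector *regular*. For regular $c$, $x\in X$ and $\varepsilon\ge0$, inequality (3) gives

$$F_k(x)\le F_k(x^*)+\varepsilon\quad\Longrightarrow\quad|x-x^*|\le\sqrt{\varepsilon/\mu}+\eta_k/\mu.\tag{4}$$

We now measure how long a cutting plane method can remain at one level of accuracy. Let $G$ be convex and $L$-Lipschitz on $\mathbb R^n$. Define $N(c,G,\varepsilon)$ as the greatest length of a sequence $y_1,y_2,\dots$ in $X$ such that

(i) $cy_j+G(y_j)\le\phi_G(c)+3\varepsilon$ for every $j$;

(ii) for every $i<j$, some affine function $\ell\le G$ on $\mathbb R^n$ satisfies $(G-\ell)(y_i)\le\varepsilon/4$ and $(G-\ell)(y_j)\ge\varepsilon/2$.

Such an $\ell$ is $L$-Lipschitz, so the points are at least $\varepsilon/(8L)$ apart. By compactness, $\{N(c,H_a,\varepsilon)\ge m\}$ is closed in $(c,\omega^1,\dots,\omega^a)$. Thus $N$ is finite and jointly measurable. Its average over $c$ does not grow as $\varepsilon$ decreases.

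**Theorem 3.** *There is a constant $C_n$, depending only on $n$, such that for all such $G$ and all $\varepsilon>0$,*

$$\int_{|c|\le R}N(c,G,\varepsilon)\,dc\le C_n\operatorname{vol}\{c\mid|c|\le R\}.$$

**Proof.** This is deferred to the appendix.

To apply the theorem, define for $j\ge2$

$$D_j=(j-1)[F_{j-1}(x^j)-f_{j-1}(x^j)],\qquad e_j=j[H_j(x^j)-H_j^{V_j}(x^j)].$$

These are the scaled errors at $x^j$ of the old approximation and of the new cut. We have

$$0\le D_j\le2M(j-1),\qquad0\le e_j\le2M(2jp_j+\zeta_j).\tag{5}$$

Iteration $j$ is *accurate* if $e_j\le D_j/8$. It has *level* $\lambda$ if it is accurate and $\lambda<D_j\le2\lambda$. For regular $c$, put $b_t=h(x^*,\omega^t)$ under the zero update and $b_t=0$ under the incumbent update.

**Lemma 4.** *Let $a,m\ge1$ and $\Delta=M_1m$. For $a<j\le a+m$,*

$$a[F_a(x^j)-\min\nolimits_XF_a]\le D_j+\Delta.\tag{6}$$

*For $a<i<j\le a+m$, there is an affine $\ell\le H_a$ on $\mathbb R^n$ with*

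$$a(H_a-\ell)(x^i)\le e_i,\qquad a(H_a-\ell)(x^j)\ge D_j-\Delta.\tag{7}$$

*Consequently, if $\Delta\le\lambda/2$, at most $N(c,H_a,\lambda/a)$ iterations in $(a,a+m]$ have level $\lambda$.*

*Suppose further that $c$ is regular, that $h^{V_a}(x^*,\cdot)=h(x^*,\cdot)$ on $\Omega$, and that $\hat x^a,\bar x^a,\dots,\bar x^{a+m}$ lie within $\rho$ of $x^*$. For the candidates lying within $\rho$ of $x^*$, the same assertions hold with*

$$\Delta=4L_1\rho m+\sum_{a<t\le a+m}b_t.\tag{8}$$

**Proof.** By (1) and Step 5, $(j-1)[F_{j-1}(x^j)-F_{j-1}(\hat x^a)]\le D_j$. Removing the observations after $a$ changes the left side by at most $mL_1|x^j-\hat x^a|$. This proves (6) in both cases.

At iteration $j-1$, cut $i$ was last computed in some iteration $s\in[i,j-1]$, with vertices $\pi_1,\dots,\pi_s$. Let $\ell(x)=a^{-1}\sum_{t\le a}\pi_t(\omega^t-Tx)$. Since $V_s\supseteq V_i$, the first inequality of (7) holds. Since $f_{j-1}(x)\ge cx+\ell_i^{j-1}(x)$,

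$$D_j\le a(H_a-\ell)(x^j)+\sum_{a<t\le s}[h(x^j,\omega^t)-\pi_t(\omega^t-Tx^j)]+\sum_{s<t<j}[h(x^j,\omega^t)-u_t(x^j)].$$

Each summand is at most $2M$, which proves (7) with $\Delta=M_1m$.

Under the further hypotheses, $h(x^j,\omega^t)\le h(x^*,\omega^t)+L\rho$ and

$$\pi_t(\omega^t-Tx^j)\ge h^{V_s}(x^i,\omega^t)-2L\rho\ge h(x^*,\omega^t)-3L\rho.$$

A summand of the first kind is therefore at most $4L\rho$. One of the second kind is at most $b_t+L\rho$ under the zero update, and at most $2L|x^j-\bar x^{t-1}|\le4L\rho$ under the incumbent update. This proves (7) with (8).

Finally, if $\Delta\le\lambda/2$, the candidates of level $\lambda$ satisfy (i) and (ii) with $\varepsilon=\lambda/a$. ■

Let $y\ge2M_1$. For each $\lambda=2^ly\le4Mk$, $l\ge0$, cover $(k,2k]$ by consecutive blocks $(a,a+m]$ of length $m=\lfloor\lambda/(2M_1)\rfloor$. At most $8M_1k/\lambda$ blocks are needed. Let $\mathcal N(k,y)$ be the sum of $N(c,H_a,\lambda/a)$ over all these levels and blocks. It has at most $16M_1k/y$ terms, and Lemma 4 gives

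$$\#\{j\in(k,2k]\mid j\text{ is accurate},\ D_j>y\}\le\mathcal N(k,y).\tag{9}$$

**Theorem 5.** *For almost every $c$, the following holds wp1 for every $\delta>0$. As $k\to\infty$ through powers of two, only $o(k)$ indices $j\in(k,2k]$ have $D_j>(\log k)^{1+\delta}$.*

**Proof.** It suffices to treat rational $\delta$. Put $y_k=(\log k)^{1+\delta}$. By Theorem 3,

$$\int_{|c|\le R}E[\mathcal N(k,y_k)/k]\,dc\le C/y_k,$$

which is summable over powers of two. By Tonelli's theorem, $\mathcal N(k,y_k)=o(k)$ wp1 for almost every $c$. If $j$ is not accurate and $D_j>y_k$, then (5) forces $p_j\ge1/k$ for large $k$. There are $o(k)$ such indices. ■

**3. The incumbent solutions.** Theorem 5 supplies many good candidates. We must show that Step 4 profits from them, and that the incumbent remains good until the next one appears.

3.1. *Further notation.* From now on $c$ is regular. Let $U=\bigcup_kV_k$, a random set which equals $V_k$ for all large $k$. Define

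$$d_j=|x^j-x^*|,\qquad\bar d_j=|\bar x^j-x^*|,\qquad v_j=j[\min\nolimits_XF_j-F_j(x^*)],$$

$$z_j(x)=j[f_j(x)-F_j(x^*)],\qquad Z_j=z_j(\bar x^j).$$

By (4), $-j\eta_j^2/\mu\le v_j\le0$. With $S=V_{j-1}$, let

$$\chi_j=h^S(\bar x^{j-1},\omega^j)-h^S(x^*,\omega^j)-H^S(\bar x^{j-1})+H^S(x^*).$$

These are martingale differences, and $|\chi_j|\le2L\bar d_{j-1}$.

3.2. *Proof of the rate of convergence.* We first show that undiscovered vertices do no harm. Part (a) below is in the spirit of Theorem 2 of Higle and Sen [1991].

**Lemma 6.** *The following hold wp1.*

(a) *$h^U(x^*,\cdot)=h(x^*,\cdot)$ on $\Omega$. Hence, for all large $j$,*

$$e_j\le2Ld_j(2jp_j+\zeta_j).\tag{10}$$

(b) *If the incumbent update is used, or if $H(x^*)>0$, then $\min_Xf^U=f^*$.*

(c) *There is a finite random $C_0\ge0$ such that, for all large $j$,*

$$j\max\{\mu\bar d_j^{\,2},\ f^U(\bar x^j)-f^*\}\le2Z_j+C_0+j\eta_j^2/\mu.\tag{11}$$

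**Proof.** For fixed $\varepsilon>0$, the sum $\mathcal N(k,\varepsilon k)$ has boundedly many terms, and each is bounded by the separation noted before Theorem 3. Also $e_j=o(j)$ by (5). Thus (9) yields a subsequence on which $D_j/j\to0$.

The functions $H_j^S$ converge uniformly on $X$ to $H^S$. By (1), $x^j\to x^*$ and $\min_Xf_{j-1}\to f^*$ on this subsequence. From $e_j/j\to0$ we get $H^U(x^*)=H(x^*)$. The functions $h^U(x^*,\cdot)\le h(x^*,\cdot)$ are continuous, so they agree on the support $\Omega$. Lemma 1(b) now gives (10).

Under the incumbent update, $f_k\le F_k^U$, and (b) follows. Under the zero update, every cut in $f_k$ is at most $(s/k)H_s^U$ for some $s\le k$. Therefore

$$f_k(x)\le cx+\max\{H^U(x),0\}+o(1)$$

uniformly on $X$, and $x^*$ minimizes $cx+\max\{H^U(x),0\}$ with value $f^*$. If $H(x^*)>0$, this function equals $f^U$ near $x^*$, and convexity gives (b).

For (c), take $G=H^U$ in the cases covered by (b), and $G=\max\{H^U,0\}$ otherwise. In both cases (3) applies. Put $\Phi=c\bar x^j+G(\bar x^j)-f^*$. By (1) and (a), for large $j$,

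$$f^U(\bar x^j)-f^*\le Z_j/j+\eta_j\bar d_j.$$

In the case not covered by (b), $F_j(x^*)=f^*$. One of cuts 1 and 2 is computed only finitely often, because $i_k$ is nondecreasing. That cut is eventually at least $-C_0/(2j)$ on $X$ for some finite $C_0$, so $c\bar x^j-f^*\le(Z_j+C_0/2)/j$.

In all cases, then, $\Phi\le(Z_j+C_0/2)/j+\eta_j\bar d_j$. By (3), $\eta_j\bar d_j\le\eta_j^2/(2\mu)+\Phi/2$, and (11) follows. ■

Let $K_0$ be a finite random index such that, for $j\ge K_0$, we have $V_{j-1}=U$, (10), (11), and $rj/(j-1)\le(1+r)/2$. The next lemma records the two effects of the incumbent test.

**Lemma 7.** *For $j\ge K_0$,*

$$Z_j\le Z_{j-1}+f^U(\bar x^{j-1})-f^*+\chi_j+r(j-1)\theta^j\mathbf 1\{i_j=j\},\tag{12}$$

$$Z_j\le v_{j-1}+\frac2{1-r}\,[D_j+b_j+L_1(d_j+\bar d_{j-1})].\tag{13}$$

**Proof.** Write $\bar x=\bar x^{j-1}$. Step 2 and A3 give $u_j(\bar x)\le h(\bar x,\omega^j)=h^U(\bar x,\omega^j)$.

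Compare $j\ell_i^j(\bar x)$ with $(j-1)\ell_i^{j-1}(\bar x)$. The increase is $h^U(\bar x,\omega^j)$ for $i=i_{j-1}$, and $u_j(\bar x)$ for the other old cuts. The new cut does not exceed the recomputed incumbent cut at $\bar x$. Thus

$$u_j(\bar x)\le jf_j(\bar x)-(j-1)f_{j-1}(\bar x)-c\bar x\le h^U(\bar x,\omega^j).\tag{14}$$

Subtracting $h(x^*,\omega^j)=h^U(x^*,\omega^j)$, we obtain

$$Z_{j-1}-b_j-L_1\bar d_{j-1}\le z_j(\bar x)\le Z_{j-1}+f^U(\bar x)-f^*+\chi_j.$$

The upper bound and Step 4 give (12).

Let $Y$ be the bracket in (13), let $r'=rj/(j-1)$, and let $\Theta=-(j-1)\theta^j=Z_{j-1}-z_{j-1}(x^j)$. By (1),

$$z_j(x^j)\le z_{j-1}(x^j)+D_j+L_1d_j\le v_{j-1}+Y.$$

This proves (13) if $x^j$ is accepted. If it is rejected, then

$$-r'\Theta\le z_j(x^j)-z_j(\bar x)\le-\Theta+Y.$$

Hence $\Theta\le Y/(1-r')$, and $Z_j\le z_j(x^j)+r'\Theta\le v_{j-1}+Y/(1-r')$. ■

By (13), one good candidate makes the incumbent good. By (12), the effect lasts for a number of iterations proportional to $k$.

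**Lemma 8.** *Let $k\ge1$ and $y>0$. Outside an event of probability at most $2\exp(-\mu y/(2688L^2))$, the following implication holds. If $k\ge K_0$, if $C_0+j\eta_j^2/\mu\le y$ for $k\le j\le4k$, and if $Z_s\le y$ for some $s\in(k,2k]$, then*

$$|Z_j|\le56y,\qquad\max\{\mu\bar d_j^{\,2},\ f^U(\bar x^j)-f^*\}\le112y/k\qquad(2k\le j\le4k).$$

**Proof.** Put $\rho^2=112y/(\mu k)$. By the maximal form of Azuma's inequality, outside an event of probability at most $2\exp(-y^2/(24kL^2\rho^2))$,

$$\Big|\sum_{k<t\le j}\chi_t\mathbf 1\{\bar d_{t-1}\le\rho\}\Big|\le y\qquad(k<j\le4k).$$

Let $Y_t=2Z_t+y$. By (11), $Y_t\ge t\max\{\mu\bar d_t^{\,2},f^U(\bar x^t)-f^*\}\ge0$. It suffices to show that $Y_j\le112y$ for $s\le j\le4k$.

This holds at $s$. If it holds for $s\le t<j$, then $\bar d_t\le\rho$ for these $t$. Summing (12) gives

$$Y_{j'}\le7y+2\sum_{s\le t<j'}Y_t/t\qquad(s\le j'\le j).$$

The discrete Gronwall inequality yields

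$$Y_j\le7y\prod_{t=s}^{j-1}\Big(1+\frac2t\Big)=7y\,\frac{j(j+1)}{s(s+1)}\le112y.\qquad■$$

We can now state the main result on rates.

**Theorem 9.** *Assume A1–A3, and use either update. For almost every $c$, problem (P) has a unique solution $x^*$, and wp1, for every $\delta>0$,*

$$|\bar x^k-x^*|^2+|f_k(\bar x^k)-F_k(x^*)|+|f_k(\bar x^k)-\min\nolimits_XF_k|=O\Big(\frac{(\log k)^{1+\delta}}k\Big),$$

$$\sum_{j=1}^k[f(\bar x^j)-f^*]=O\big((\log k)^{2+\delta}\big).$$

**Proof.** Fix a rational $\delta>0$, let $k$ run through powers of two, and put $y=(\log k)^{1+\delta}$. For large $k$, Theorem 5 provides $s\in(k,2k]$ with $D_s\le(\log k)^{1+\delta/2}$. Then $Z_s\le y$ by (13).

Lemma 1 supplies the other hypothesis of Lemma 8, and the exceptional probabilities in that lemma are summable. The intervals $[2k,4k]$ cover all large integers. Together with the bound on $v_k$, this proves the first assertion. It also gives

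$$f^U(\bar x^j)-f^*\le O((\log j)^{1+\delta}/j).$$

For $j\ge K_0$, the set on which $h^U(\bar x^j,\cdot)<h(\bar x^j,\cdot)$ has probability at most $p_{j+1}$. Hence $f(\bar x^j)-f^U(\bar x^j)\le2Mp_{j+1}$, which is summable. ■

The same argument has a version without logarithms.

**Corollary 10.** *If $c$ is regular and $\min_{k<j\le2k}D_j=O_p(1)$, then*

$$\max_{k/4\le j\le2k}\big\{|Z_j|+j\bar d_j^{\,2}+j[f^U(\bar x^j)-f^*]^+\big\}=O_p(1).\tag{15}$$

**Proof.** Apply (13), the maximal bound in Lemma 1(a), and Lemma 8 with a large constant $y$. Boundedly many intervals $[2k',4k']$, with $k'$ of order $k$, cover the stated range. ■

When (15) holds, we may truncate $\chi_t$ at $\bar d_{t-1}\le K/\sqrt k$ with $K$ large and apply Doob's inequality. The partial sums of $\chi_t$ over any prescribed interval of length $m$ in $[k/2,2k]$ are then uniformly $O_p(\sqrt{m/k})$.

3.3. *The limiting distribution.* Fix a measurable selection $\psi(\omega)=-\pi(x^*,\omega)T$, and set

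$$\Sigma=\operatorname{Cov}\psi(\tilde\omega),\qquad\xi_k=k^{-1/2}\sum_{t\le k}[\psi(\omega^t)-E\psi(\tilde\omega)].$$

The next lemma concerns sample average problems only. It adapts the usual local analysis of convex estimators (compare Pollard [1991] and King and Rockafellar [1993]) to an incomplete set of vertices.

**Lemma 11.** *Let $S\subseteq V$ satisfy $H^S(x^*)=H(x^*)$ and $\min_Xf^S=f^*$. If random points $y^k\in X$ satisfy*

$$k[F_k^S(y^k)-F_k^S(x^*)]\le v_k+o_p(1),$$

*then $\sqrt k(y^k-x^*)=-A\xi_k+o_p(1)$. In particular, this expansion holds for $\hat x^k$.*

**Proof.** Let $\mathcal R$ be the range of $A$. If $p\in\partial H(x^*)$, then $x^*$ is optimal for the cost vector $c-t(c+p)$ for all $t\in[0,1]$. Lemma 2 gives $A(c+p)=0$. Consequently the directional derivatives satisfy $H'(x^*;w)+H'(x^*;-w)=0$ for $w\in\mathcal R$.

The corresponding sum for $h(\cdot,\omega)$ is nonnegative, so it vanishes almost surely. Thus $h(\cdot,\omega)$ has the two-sided derivative $\psi(\omega)w$ along $w$. So does its convex minorant $h^S(\cdot,\omega)$, which touches it at $x^*$.

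Put

$$J_k^S(w)=k[(H_k^S-H^S)(x^*+w/\sqrt k)-(H_k^S-H^S)(x^*)].$$

For $w\in\mathcal R$, the centered variable $J_k^S(w)-\xi_kw$ has variance tending to zero, by bounded convergence. The function $J_k^S$ is $\sqrt k\eta_k$-Lipschitz. A finite net argument therefore shows that

$$w_k=O_p(1),\quad\operatorname{dist}(w_k,\mathcal R)=o_p(1)\quad\Longrightarrow\quad J_k^S(w_k)=\xi_kw_k+o_p(1).\tag{16}$$

The same holds with $V$ in place of $S$.

Evaluate $F_k$ at a minimizer of $(c+\xi_k/\sqrt k)x+H(x)$ on $X$. Lemma 2 and (16) give

$$v_k\le-\tfrac12\xi_kA\xi_k+o_p(1).$$

Now let $w_k=\sqrt k(y^k-x^*)$ and $Q_k=k[f^S(y^k)-f^*]$. By (3),

$$\mu|w_k|^2\le Q_k\le\sqrt k\eta_k|w_k|+o_p(1),$$

so both are $O_p(1)$. By (2), uniformly for bounded $q$,

$$Q_k\ge-qw_k-\tfrac12qAq-o(1).\tag{17}$$

Taking $q\in\ker A$ of arbitrarily large fixed length shows that $\operatorname{dist}(w_k,\mathcal R)=o_p(1)$. Hence (16) and the hypothesis give $Q_k+\xi_kw_k\le-\frac12\xi_kA\xi_k+o_p(1)$.

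On the other hand, (17) with $q=\xi_k-(w_k+A\xi_k)/(1+\|A\|)$ gives

$$Q_k+\xi_kw_k\ge-\tfrac12\xi_kA\xi_k+\frac{|w_k+A\xi_k|^2}{2(1+\|A\|)}-o_p(1).$$

Comparing the two bounds proves the lemma. ■

We say that SD is *SAA-equivalent* if $\sqrt k(\bar x^k-\hat x^k)\to0$ in probability. By Lemma 11, this means that

$$\sqrt k(\bar x^k-x^*)=-A\xi_k+o_p(1).\tag{18}$$

It implies that $\sqrt k(\bar x^k-x^*)$ converges in distribution to a centered normal vector with covariance $A\Sigma A$, which may be singular.

**Lemma 12.** *Suppose that the incumbent update is used or that $H(x^*)>0$. Suppose also that, for all $\tau\in(0,\frac12]$ and $\gamma\in(0,1]$,*

$$P\{D_j+b_j\le\gamma\text{ for some }j\in((1-\tau)k,k]\}\to1.\tag{19}$$

*Then SD is SAA-equivalent.*

**Proof.** Condition (19) implies (15). On the event in (19), let $j$ be the first qualifying index. By (4), Lemma 1 and (15), $d_j+\bar d_{j-1}=o_p(1)$. Thus (13) gives

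$$Z_j\le v_{j-1}+2\gamma/(1-r)+o_p(1).$$

Let $\Psi_j=\sum_{t=j}^k[h(\cdot,\omega^t)-H]$. Evaluating $F_{j-1}$ at $\hat x^k$ and using $f(\hat x^k)\ge f^*$, we obtain

$$v_{j-1}\le v_k+\operatorname{Lip}(\Psi_j)\,|\hat x^k-x^*|.$$

Apply Lemma 1(a) to the observations in reverse order. The maximum of $\operatorname{Lip}(\Psi_j)$ over the possible values of $j$ has second moment at most $C\lceil\tau k\rceil$. Also $|\hat x^k-x^*|\le\eta_k/\mu$. Hence $v_{j-1}\le v_k+\sqrt\tau\,O_p(1)$.

Summing (12) from $j+1$ to $k$, and using (15) and the remark following it, gives $Z_k\le Z_j+\sqrt\tau\,O_p(1)$. In both $O_p(1)$ terms the limiting tail bounds do not depend on $\tau$. Since $\tau$ and $\gamma$ are arbitrary, $(Z_k-v_k)^+=o_p(1)$.

By (1) and Lemma 6, $k[F_k^U(\bar x^k)-F_k^U(x^*)]\le Z_k$ for large $k$. For each $S$ with $P\{U=S\}>0$, apply Lemma 11 with $y^k=\bar x^k$ on $\{U=S\}$ and $y^k=\hat x^k$ elsewhere. This proves (18). ■

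**Theorem 13.** *Assume A1–A3, and use the incumbent update. For almost every $c$, SD is SAA-equivalent. In particular, $\sqrt k(\bar x^k-x^*)$ is asymptotically centered normal with covariance $A\Sigma A$.*

**Proof.** Fix a rational $\gamma>0$, and let $k$ run through powers of two. We show that, wp1, only $o(k)$ indices $j\in(k,2k]$ have $D_j>\gamma$. Such indices then have density zero, and (19) follows because $b_j=0$.

By Theorem 5, we may discard the indices with $D_j>k^{1/5}$. Put $\rho=k^{-1/3}$. For large $k$, (4) and Theorem 9 place the remaining candidates, and all $\hat x^a$ and $\bar x^a$ with $a\ge k$, within $\rho$ of $x^*$.

By (10), a remaining index that is not accurate and has $D_j>\gamma$ must satisfy $p_j\ge k^{-2/3}/C$. There are $O(k^{2/3})$ of these.

Every other index with $D_j>\gamma$ has a level $\lambda=2^l\gamma\le k^{1/5}$. Cover $(k,2k]$ by blocks of length $m=\lceil k^{1/5}\rceil$. The quantity (8) is $4L_1\rho m\to0$. By Lemma 4, the number of these indices is eventually bounded by a sum of $O(k^{4/5}\log k)$ terms $N(c,H_a,\lambda/a)$. By Theorem 3 and Tonelli's theorem, as in Theorem 5, this sum is $o(k)$ wp1 for almost every $c$. ■

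3.4. *The effect of the zero update.* Under the zero update, the scaled error of an old cut near $x^*$ grows by about $h(x^*,\omega^t)$ in iteration $t$. This loss occurs at exactly the scale that matters in (18). We examine it under one more assumption.

A4. The gradient of $H$ is $\Lambda$-Lipschitz on $\mathbb R^n$, for some $\Lambda>0$.

This holds, for example, when $\tilde\omega$ has a bounded density. Indeed, the first optimal vertices at $x$ and $y$ can differ only when $\omega$ lies in one of finitely many slabs of width $O(|x-y|)$.

Suppose that $\ell\le H_a$ is affine with slope $p$, and that $(H_a-\ell)(y)\le\varepsilon'$. Then

$$(p-\nabla H(y))w\le\varepsilon'+\eta_a|w|+\tfrac12\Lambda|w|^2$$

for every $w$. It follows that

$$|p-\nabla H(y)|\le\eta_a+\sqrt{2\Lambda\varepsilon'},\tag{20}$$

$$(H_a-\ell)(y')\le\varepsilon'+(2\eta_a+\sqrt{2\Lambda\varepsilon'})\,|y'-y|+\tfrac12\Lambda|y'-y|^2.\tag{21}$$

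**Theorem 14.** *Assume A1–A4, and let $c$ be regular. Then (15) holds, and*

$$|\bar x^k-x^*|=O_p(k^{-1/2}),\qquad f(\bar x^k)-f^*=O_p(k^{-1}).$$

**Proof.** Consider a sequence counted by $N(c,H_a,\varepsilon)$. By (4), its points lie within $C(\sqrt\varepsilon+\eta_a)$ of $x^*$. By (21), they are at least $\varepsilon/[C(\sqrt\varepsilon+\eta_a)]$ apart. Therefore

$$N(c,H_a,\varepsilon)\le C(1+\eta_a/\sqrt\varepsilon)^{2n}.$$

Lemma 1 gives $E\mathcal N(k,y)\le Ck/y$ for $y\ge\max\{1,2M_1\}$.

If $j\in(k,2k]$ and $D_j>1$, then (4) gives $d_j/D_j=O(\sqrt{(\log k)/k})$ wp1. If $j$ is also not accurate, (10) forces $p_j\ge1/k$ for large $k$. There are $o(k)$ such indices. Hence, by bounded convergence,

$$\limsup_{k\to\infty}\frac1kE\,\#\{j\in(k,2k]\mid D_j>y\}\le C/y.\tag{22}$$

Thus $\min_{k<j\le2k}D_j=O_p(1)$, and Corollary 10 applies.

Finally, $H^U$ is a convex minorant of $H$ touching it at $x^*$, so it lies above the tangent to $H$ there. Consequently $f(\bar x^k)-f^U(\bar x^k)\le\Lambda\bar d_k^{\,2}/2$. ■

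Let $h_0=\min_{\omega\in\Omega}h(x^*,\omega)$. We say that Step 5 returns *basic solutions* if $(x^{k+1},f_k(x^{k+1}))$ is always a vertex of $\{(x,t)\mid x\in X,\ t\ge f_k(x)\}$.

**Theorem 15.** *Assume A1–A4, let $c$ be regular with $H(x^*)>0$, and use the zero update.*

(a) *If $h_0=0$, then SD is SAA-equivalent.*

(b) *Suppose that $h_0>0$, that Step 5 returns basic solutions, and that the smallest face of $X$ containing $x^*$ has dimension at least two. Then the number of changes of incumbent in $(k,2k]$ is $O_p(1)$. If also $A\Sigma A\ne0$, then SD is not SAA-equivalent.*

**Proof.** (a) We verify (19) by examining runs of observations with small recourse cost. Fix $\tau$ and $\gamma$. Call $j>(1-\tau)k$ a *success* if $D_j+b_j\le\gamma$. Suppose that, along a subsequence of $k$, the probability of no success up to $k$ is bounded away from zero. We work along this subsequence.

Choose $a$ uniformly among the integers in $((1-\tau)k,k]$, independently of the algorithm. Put

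$$\kappa=\sqrt a\,\eta_a,\qquad w_t=\sqrt a(x^{a+t}-x^*).$$

For each fixed $t$, Lemma 1, (22) and (4) show that $\kappa$, $D_{a+t}$ and $w_t$ are $O_p(1)$. Since $Ep_{a+t}=O(1/k)$, (10) gives $e_{a+t}=o_p(1)$. For fixed $m$, the first success falls in $(a,a+m]$ with probability $O(1/k)$.

Call the block $(a,a+m]$ *quiet* if $b_{a+t}\le2^{-t-4}\gamma$ for $1\le t\le m$. Fix $m$, and discard an event of vanishing probability. By (15), on a quiet block we may then use (6) and (7) with $\Delta\le\gamma/8$ and $e_i\le\gamma/8$. Given $K$, we establish two facts about such a block when it contains no success and $\kappa,|w_1|\le K$. Their constants do not depend on $m$ or $k$.

*Fact 1. For each $\rho$, at most $m(\rho)<\infty$ indices $t\le m$ have $|w_t|\le\rho$.*

Indeed, $D_{a+t}>\gamma/2$. For $s<t$, (7) and (21) therefore give

$$\gamma/4\le(2K+\sqrt\Lambda)|w_t-w_s|+\tfrac12\Lambda|w_t-w_s|^2.$$

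Thus the points are separated by a fixed positive distance.

*Fact 2. There are $\rho_0>K$ and $n_0<\infty$ such that at most $n_0$ indices $t\le m$ satisfy $|w_t|>\max\{\rho_0,|w_1|,\dots,|w_{t-1}|\}$.* We call these indices *records*.

To prove this, define

$$\nu(w)=\sqrt a\,\nabla f(x^*)w,\qquad B(w)=a[H(x^*+w/\sqrt a)-H(x^*)]-\sqrt a\,\nabla H(x^*)w.$$

By (3), $\nu(w_t)+B(w_t)\ge\mu|w_t|^2$. For $s<t$, take the function $\ell$ of (7) for the pair $(a+s,a+t)$, and set

$$\tilde\ell(w)=a[\ell(x^*+w/\sqrt a)-H_a(x^*)]-\sqrt a\,\nabla H(x^*)w.$$

From $\ell\le H_a$, (6), (7) and (20),

$$\tilde\ell(0)\le0,\qquad\tilde\ell(w_s)\ge B(w_s)-K|w_s|-1,$$

$$\nu(w_t)+\tilde\ell(w_t)\le1,\qquad|\nabla\tilde\ell|\le K+\sqrt\Lambda+\Lambda|w_s|.$$

Taking $s=1$ and using $B\ge0$ shows that $\nu(w_t)\le C(1+|w_t|)$ for $t>1$. We can thus choose $\rho_0>K$ so that $|w_s|>\rho_0$ implies

$$\tilde\ell(w_s)\ge1+\tfrac12\mu|w_s|^2,\qquad|\nabla\tilde\ell|\le2\Lambda|w_s|.$$

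Let $s<t$ be records. Optimality of $x^*$ gives $\nu(w_t)\ge0$, so $\tilde\ell\le1$ on the segment $[0,w_t]$. This segment contains $|w_s|w_t/|w_t|$. Hence

$$\Big|\frac{w_s}{|w_s|}-\frac{w_t}{|w_t|}\Big|\ge\frac\mu{4\Lambda}.$$

Compactness of the unit sphere proves Fact 2.

We now produce too many records. We claim that, for a suitable $K$ and every $l\ge0$, there are $m_l$ and $\rho_l\ge\rho_0$ such that the following event $\mathcal E_l$ has probability bounded away from zero for large $k$:

- $(a,a+m_l]$ is quiet, and there is no success up to $a+m_l$;
- $\kappa,|w_1|\le K$, and $|w_t|\le\rho_l$ for $t\le m_l$;
- at least $l$ indices $t\le m_l$ are records.

Since $h_0=0$ and $\Omega$ is the support, $P\{h(x^*,\tilde\omega)\le\varepsilon\}>0$ for every $\varepsilon>0$. Given $a$ and the history, a quiet block therefore extends to any prescribed greater length with a fixed positive probability. This gives $\mathcal E_0$, with $m_0=1$ and $K$ sufficiently large.

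The event $\mathcal E_l$ is determined by $a$ and the history through $a+m_l$. Extend the quiet block to length $m_{l+1}=m_l+m(\rho_l)+1$. Apart from an event of vanishing probability, no success occurs and Fact 1 applies. Some new point then has norm greater than $\rho_l$, and the first such point gives a new record. Since each $w_t$ is $O_p(1)$, a sufficiently large $\rho_{l+1}$ yields $\mathcal E_{l+1}$.

For $l=n_0+1$ this contradicts Fact 2. Thus (19) holds, and Lemma 12 proves (a).

(b) By (15), with probability tending to one we have $k\ge K_0$, and all incumbents with indices in $[k,2k]$ lie in any prescribed neighborhood of $x^*$. Choose the neighborhood so that constraints inactive at $x^*$ remain inactive, $h^U\ge h_0/2$ on it for all $\omega\in\Omega$, and its diameter is at most $h_0/(4L_1)$. Lemma 6(a) permits this choice.

Suppose that $x^j$ is accepted, where $k<j\le2k$. The constraints of $X$ active at $x^j$ have rank at most $n-2$. Since the master solution is basic, at least three cuts of $f_{j-1}$ are active at $x^j$. Only two cuts were computed in iteration $j-1$, so some active cut omits $\omega^{j-1}$. Therefore

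$$(j-1)f_{j-1}(x^j)\le(j-1)F_{j-1}^U(x^j)-h_0/2.$$

Acceptance gives $F_j^U(x^j)\le f_j(x^j)<f_j(\bar x^{j-1})$. Together with (14), this implies

$$(j-1)F_{j-1}^U(x^j)\le(j-1)f_{j-1}(\bar x^{j-1})+L_1|x^j-\bar x^{j-1}|.$$

Hence $(j-1)\theta^j\le-h_0/4$. Summing (12), the number of changes in $(k,2k]$ is at most

$$\frac4{rh_0}\Big\{Z_k-Z_{2k}+\sum_{j=k+1}^{2k}[f^U(\bar x^{j-1})-f^*+\chi_j]\Big\}=O_p(1).$$

Now suppose that $A\Sigma A\ne0$ and that (18) holds. Fix $m$, put $t_l=1+l/m$, and let $k$ run through multiples of $m$. For $1\le l\le m$, the vector $\sqrt k(\bar x^{t_lk}-\bar x^{t_{l-1}k})$ has a normal limit with nonzero covariance $(t_{l-1}^{-1}-t_l^{-1})A\Sigma A$. Each of these vectors is therefore nonzero with probability tending to one. So at least $m$ changes occur with probability tending to one. As $m$ is arbitrary, this is a contradiction. ■

Both alternatives occur in simple problems. Let $X=[0,1]^2$, let $\tilde\omega_1,\tilde\omega_2$ be independent and uniform on $[0,1]$, and let

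$$h(x,\omega)=(\omega_1-x_1)^++(\omega_2-x_2)^++\omega_3^+,$$

where $\omega_3\ge0$ is a constant. Assumptions A1–A4 hold. For $c\in(0,1)^2$,

$$x_i^*=1-c_i,\qquad A=I,\qquad\Sigma=\operatorname{diag}(c_i(1-c_i)),\qquad h_0=\omega_3.$$

For almost every such $c$, the original algorithm with basic master solutions is SAA-equivalent when $\omega_3=0$, and is not when $\omega_3=1$. The two objectives differ only by a constant. The first case also shows that the power of $k$ in Theorem 9 cannot be improved.

**4. Termination criteria.** Theorem 9 turns the incumbent objective estimate into a confidence interval for $f^*$. Let $\sigma^2=\operatorname{Var}h(x^*,\tilde\omega)$. Let $\hat\sigma_k^2$ be the sample variance of the values $h(\bar x^{t-1},\omega^t)$, $t\le k$, which Step 2 has already computed. Following Chow and Robbins [1965], for $z,\varepsilon>0$ stop at

$$k_\varepsilon=\min\{k\ge2\mid z^2(\hat\sigma_k^2+1/k)\le\varepsilon^2k\}.$$

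**Corollary 16.** *Assume A1–A3, and use either update. For almost every $c$, $\sqrt k\,[f_k(\bar x^k)-f^*]$ is asymptotically centered normal with variance $\sigma^2$. If $\sigma>0$, then*

$$\lim_{\varepsilon\downarrow0}P\{|f_{k_\varepsilon}(\bar x^{k_\varepsilon})-f^*|\le\varepsilon\}=\frac1{\sqrt{2\pi}}\int_{-z}^ze^{-t^2/2}\,dt.$$

**Proof.** By Theorem 9, $f_k(\bar x^k)=F_k(x^*)+o(k^{-1/2})$ wp1, which gives the first assertion.

Since $|h(\bar x^{t-1},\omega^t)-h(x^*,\omega^t)|\le L\bar d_{t-1}\to0$, we have $\hat\sigma_k^2\to\sigma^2$ wp1. Thus $k_\varepsilon\to\infty$ and $\varepsilon^2k_\varepsilon\to z^2\sigma^2$ wp1. By the theorem of Anscombe [1952], the central limit theorem for independent, identically distributed summands remains valid at random indices asymptotic in probability to a deterministic sequence tending to infinity. Applying it to $F_{k_\varepsilon}(x^*)$ proves the second assertion. ■

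**5. Conclusions.** For almost every cost vector, the original SD algorithm attains the Monte Carlo rate up to a logarithmic factor, with no regularization and no distributional conditions beyond A1–A3. Shrinking old cuts toward zero does not affect the exponent. For smooth problems satisfying the conditions of Theorem 15, however, it preserves first order agreement with SAA exactly when zero is a possible recourse cost at the optimum. The incumbent update restores this agreement for almost every cost vector.

We have not treated the exceptional cost vectors, which include those with several optimal solutions, nor the regularized algorithm. Whether the logarithmic factor in Theorem 9 can be reduced remains open.

**Appendix.** The proof of Theorem 3 adapts the method of Macbeath regions and economic cap coverings (Ewald, Larman and Rogers [1970], Bárány and Larman [1988]) to the graph of $\phi_G$.

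Let $B_R=\{c\mid|c|\le R\}$. For $x\in X$ and $t\ge1$, define

$$\Gamma(x,c)=cx+G(x)-\phi_G(c),\qquad K_t(x)=\{c\in B_R\mid\Gamma(x,c)\le3t\varepsilon\},\qquad K(x)=K_1(x).$$

The function $\Gamma(x,\cdot)$ is nonnegative, continuous and convex. It vanishes at any $c_x\in-\partial G(x)\subseteq B_R$. Thus $K(x)$ is a compact convex set with nonempty interior, and

$$K_t(x)\subseteq c_x+t(K(x)-c_x).\tag{A.1}$$

Define the norm

$$\|w\|_x=\frac1{3\varepsilon}\max_{c,c'\in K(x)}(c-c')w.$$

Note that $\Gamma(y,\cdot)-\Gamma(x,\cdot)$ is affine with gradient $y-x$.

**Lemma A1.** *If $x,y\in X$ and $\|y-x\|_x\le\frac12$, then $K(y)\subseteq K_2(x)$.*

**Proof.** Let $c\in K(y)$, and suppose that $\Gamma(x,c)=3t\varepsilon$ with $t>1$. By (A.1), $|(c-c_x)(y-x)|\le3t\varepsilon/2$. Hence

$$3\varepsilon\ge\Gamma(y,c)=\Gamma(x,c)+\Gamma(y,c_x)+(c-c_x)(y-x)\ge3t\varepsilon/2,$$

so $t\le2$. ■

Let $K^\circ(x)$ be $K(x)$ shrunk by the factor $\frac12$ about its centroid, and put $\beta=4(n+1)$.

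**Lemma A2.** *If $K^\circ(x)$ meets $K^\circ(y)$, then $\|y-x\|_x\le\beta$ and $\beta^{-1}\|\cdot\|_y\le\|\cdot\|_x\le\beta\|\cdot\|_y$.*

**Proof.** A convex body $K\subset\mathbb R^n$ with centroid $\bar c$ contains $\bar c-(c-\bar c)/n$ for every $c\in K$, by the classical Minkowski–Radon inequality. A nonnegative affine function $\alpha$ on $K$ thus satisfies

$$\max_K\alpha\le(n+1)\alpha(\bar c)\le2(n+1)\alpha(c')\qquad\forall c'\in K^\circ.$$

Apply this on $K(x)$ to $\alpha=\Gamma(y,\cdot)-\Gamma(x,\cdot)+3\varepsilon$. At a common point of the two shrunken sets, $\alpha\le6\varepsilon$. Therefore $0\le\alpha\le3\beta\varepsilon$ on $K(x)$.

This gives $\|y-x\|_x\le\beta$ and $K(x)\subseteq K_\beta(y)$. By (A.1), $\|\cdot\|_x\le\beta\|\cdot\|_y$. Interchanging $x$ and $y$ completes the proof. ■

**Proof of Theorem 3.** Define the cell of $x$ as $\{y\in X\mid\|y-x\|_x\le1/50\}$. Choose $x_1,x_2,\dots$ in $X$ successively, each outside the cells of its predecessors, until the cells cover $X$. The process stops because $\|w\|_x\le2R|w|/(3\varepsilon)$ and $X$ is compact.

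We first show that a cell contains at most one term of a sequence satisfying (ii). Let $y,y'$ lie in the cell of $x$. Let $\ell\le G$ be affine with slope $-c'$, and suppose that $(G-\ell)(y)\le\varepsilon/4$. Then $|c'|\le L$ and $\Gamma(y,c')\le\varepsilon/4$. By Lemma A1, both $c'$ and $c_{y'}$ belong to $K_2(x)$. Convexity and (A.1) give

$$(G-\ell)(y')\le\frac\varepsilon4+(c'-c_{y'})(y'-y)\le\frac\varepsilon4+6\varepsilon\cdot\frac2{50}<\frac\varepsilon2,$$

as required.

If the cell of $x_i$ contains a point $y$ satisfying (i), then $c\in K(y)\subseteq K_2(x_i)$. Thus $N(c,G,\varepsilon)\le\#\{i\mid c\in K_2(x_i)\}$, and by (A.1),

$$\int_{B_R}N(c,G,\varepsilon)\,dc\le\sum_i\operatorname{vol}K_2(x_i)\le4^n\sum_i\operatorname{vol}K^\circ(x_i).$$

It remains to bound the overlap of the sets $K^\circ(x_i)\subseteq B_R$. Consider the centers whose sets contain a given point, and let $x$ be one of them. By Lemma A2, all of them lie within $\beta$ of $x$ in the norm $\|\cdot\|_x$. For two such centers with $i<j$,

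$$\|x_j-x_i\|_x\ge\beta^{-1}\|x_j-x_i\|_{x_i}>\frac1{50\beta}.$$

A comparison of volumes bounds their number by $(1+100\beta^2)^n$. The theorem follows with $C_n=4^n(1+100\beta^2)^n$. ■
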